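# Sharp limits on estimating the post-filter null proportion in replicability analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial conjunction testing identifies features that show a signal in at least $u$ of $n$ independent studies. The AdaFilter-AdaBon procedure of Tran (2025) gains power from a conservative estimate of the null proportion among the features that pass a filter. We determine how small such an estimate can be when, as in that work, non-null $p$-values are unrestricted. For estimators whose limit depends only on the marginal laws of the filtering and testing statistics, and for continuous such laws, the smallest limit has a closed form. For general estimators, linear programs approach the sharp bound whenever the $p$-values have a density. With uniform nulls and a continuous density, this bound is the value of a transport problem. With uniform nulls, $m$ i.i.d. features and an $s$-Hölder density, the minimax excess of an honest upper confidence bound over it has order
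$$(\log m/m)^{s/(2s+n)}+m^{-1/(n-u+3)}.$$
Finally, consider the Gaussian mixture in Tran's simulations, at the population level and with error tolerance $k/m\to0$. There, no marginal estimator gives a first-order gain in true discoveries, while the sharp bound multiplies them by $2^{n-u+1}$.

## 1. Introduction

Partial conjunction (PC) testing (Benjamini and Heller, 2008) gives a formal meaning to the claim that a finding has been replicated. A feature examined in $n$ studies is $u/n$ *replicated* if it carries a signal in at least $u$ of them, and its PC null states the opposite. When $m$ such nulls are tested together, standard multiplicity corrections leave little power. AdaFilter-Bon (Wang et al., 2022) corrects only for the features that pass a filter.

Tran (2025) showed that, for independent $p$-values, the $k$-family-wise error rate ($k$-FWER) of AdaFilter-Bon is at most its nominal level times the expected *post-filter null proportion*. His AdaFilter-AdaBon procedure recovers part of this slack by plugging in a conservative estimate of that proportion. A smaller estimate gives more discoveries, so it is natural to ask how small the estimate can be.

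In Section 2, we answer this question for estimators that, like Tran's, use only the marginal laws of the filtering and PC $p$-values. When these laws are continuous, we obtain a closed-form bound, together with a single model that attains it at every threshold.

In Section 3, we allow arbitrary estimators. With uniform nulls and a continuous density, the sharp bound is a transport cost in which the density of the $p$-values is the cost function. We also find the minimax rate at which honest confidence bounds approach it over Hölder classes. The rate changes form at smoothness $n/(n-u+1)$. For nulls that are only valid, we prove the same lower bound up to a logarithm, and the upper bound when $u=n$.

In Section 4, we evaluate the bounds in Tran's four-study Gaussian design. In the limit of a small error tolerance, a better estimator can multiply the true discoveries by $8$, $4$ and $2$ for $u=2,3,4$. No conservative estimator can do more within the plug-in rule.

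We know of no earlier lower bound for the post-filter proportion. Estimates of null proportions after selection appear in Bogomolov and Heller (2018), Dickhaus et al. (2024), and Tran and Leung (2025). Tran (2026) sharpens the inequality behind AdaFilter, and we use his form of it. Liu and Lin (2026) give a nearly minimax estimator of a different quantity, the type I error of a PC rejection region. For one study, the idea of bounding the null proportion by the largest null component of the observed law appears in Genovese and Wasserman (2004) and Patra and Sen (2016). One-sided inference of this kind goes back to Donoho (1988). Our rate bounds use the moment-matching method of Lepski et al. (1999), Cai and Low (2011), and Wu and Yang (2019).

Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2. Problem formulation

### 2.1. Problem statement

Fix $2\le u\le n$ and put $r=n-u+1$. Feature $i$ has a vector of $p$-values $P_i\in[0,1]^n$. Let $X(x)$ and $Y(x)$ be the $(u-1)$th and $u$th smallest coordinates of $x$. The *filtering* and *PC* $p$-values of feature $i$ are $rX(P_i)$ and $rY(P_i)$. For a threshold $t\in(0,1)$, we always write
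$$c=t/r,\qquad A=A_t=\{x:X(x)<c\}.$$
Thus feature $i$ passes the filter when $P_i\in A$.

A law $G$ on $[0,1]$ is *valid* if $G([0,b])\le b$ for all $b$. A *null law* is a product law on $[0,1]^n$ with at least $r$ valid factors. A *null measure* is a mixture of null laws with any finite total mass. We call this the setting of **valid nulls**. Requiring $r$ uniform factors instead gives the setting of **uniform nulls**.

**Definition 1 (Model).** A model is a pair $(Q,\nu)$, where $Q$ is a probability measure on $[0,1]^n$ and $\nu\le Q$ is a null measure. The features are i.i.d., each $P_i$ has law $Q$, and
$$\Pr(P_i\in\cdot\,,\ \text{the $i$th PC null is true})=\nu(\cdot).$$

The non-null part $Q-\nu$ is a mixture of point masses, and hence of product laws. Given the product law drawn for each feature, all $mn$ $p$-values are therefore independent. Like Tran (2025), we put no shape restriction on non-null $p$-values.

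When $Q(A)>0$, the post-filter null proportion converges almost surely to
$$\pi_0(t)=\nu(A)/Q(A).$$

**Definition 2 (Conservative estimator).** An estimator $\hat\pi(t)$ is conservative if $\Pr\{\hat\pi(t)<\pi_0(t)-\varepsilon\}\to0$ for every $\varepsilon>0$ and every model with $Q(A)>0$.

### 2.2. Plug-in procedures for replicability analysis

The $k$-FWER is the probability of rejecting at least $k$ true PC nulls. Let $\hat Q$ be the empirical law of $P_1,\dots,P_m$, and let $\alpha\in(0,1)$. A *plug-in procedure* rejects the features with $rY(P_i)<\hat t$, where $\hat t$ is the largest threshold satisfying
$$t\,\hat\pi(t)\,\hat Q(A_t)\le k\alpha/m. \tag{2.1}$$
AdaFilter-Bon takes $\hat\pi\equiv1$. AdaFilter-AdaBon takes
$$\hat\pi_\theta(t)=\frac{\hat Q(X<c)-\hat Q(Y<\theta c)}{(1-\theta t)\,\hat Q(X<c)},\qquad\theta\in(0,1). \tag{2.2}$$
Tran (2025) proves its asymptotic $k$-FWER control for $k=\omega m$ under weak dependence.

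Both procedures rest on conditional validity (Wang et al., 2022, Lemma 4.1). The following sharper form is due to Tran (2026, Theorem 3.2).

**Lemma 2.1 (Conditional validity).** Every null measure $\nu$ satisfies
$$\nu(X<b\le Y)\ge(1-b)^r\,\nu(X<b),\qquad b\in[0,1].$$
In particular, $\nu(Y<c)\le t\,\nu(A_t)$.

### 2.3. Preview of contribution

Write $F(b)=Q(X<b)$ and $S(b)=Q(Y<b)$. Call an estimator *marginal* if, in every model with $Q(A)>0$, it converges in probability to a number determined by $(F,S)$. The estimator (2.2) is marginal, and it is conservative by Lemma 2.1. Define
$$B(b)=\frac{F(b)-S(b)}{(1-b)^r},\qquad U(a)=\inf_{0\le b<1}\big\{B(b)+(F(a)-F(b))_+\big\}, \tag{2.3}$$
and put $\pi_{\rm mar}(t)=U(c)/F(c)$.

**Theorem 2.2 (Sharp bound for marginal estimators).** Consider valid nulls.

1. In every model where $X$ and $Y$ have continuous laws and $Q(A)>0$, the limit of any conservative marginal estimator is at least $\pi_{\rm mar}(t)$.
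2. The empirical version of $\pi_{\rm mar}(t)$, with the infimum restricted to $b\le1-m^{-1/(4r)}$, is a conservative marginal estimator with limit $\pi_{\rm mar}(t)$.

Suppose that $u=n$ and that the infimum defining $U(c)$ is attained at $b=c$. Then the limit of (2.2) approaches this bound as $\theta\uparrow1$. Any further improvement must use the joint law of the $p$-values, which is the subject of the next section.

## 3. General estimators

### 3.1. The sharp bound and an estimator that approaches it

In either null setting, define
$$M(Q)=M_t(Q)=\sup\{\nu'(A):\nu'\text{ is a null measure},\ \nu'\le Q\},\qquad\bar\pi(t)=\frac{M(Q)}{Q(A)}.$$
Split each of $[0,c)$ and $[c,1]$ into $K$ equal intervals, and call their $n$-fold products *cells*. The set $A$ is a union of cells.

**Definition 3 (Grid estimator).** Let
$$M_K(Q)=\max\{\nu'(A):\nu'\text{ is a null measure},\ \nu'(C)\le Q(C)\text{ for every cell }C\}.$$
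The grid estimator is $\hat\pi_K(t)=M_K(\hat Q)/\hat Q(A)$, with $0/0=1$.

Lemma B.1 shows that $M_K$ is the value of a finite linear program.

**Theorem 3.1 (Sharp bound for all estimators).** Consider either null setting and a model with $Q(A)>0$.

1. Every conservative estimator satisfies $\Pr\{\hat\pi(t)<\bar\pi(t)-\varepsilon\}\to0$ for all $\varepsilon>0$.
2. The grid estimator is conservative and converges almost surely to $M_K(Q)/Q(A)$. If $Q$ has a density, this limit tends to $\bar\pi(t)$ as $K\to\infty$.

For a set $J$ of $u-1$ studies, let $w_J(x_J)=\int1_A(x_J,y)\,dy$. This is the probability of passing the filter when the studies in $J$ report $x_J$ and the others are uniform.

**Theorem 3.2 (Transport formula).** Consider uniform nulls, and let $Q$ have a continuous density $q$ on $[0,1]^n$. Then
$$M(Q)=\min_\gamma\int q\,d\gamma.$$
The minimum is over finite measures $\gamma$ whose $J$-marginal dominates $w_J(x_J)\,dx_J$ for every $J$ of size $u-1$.

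For one study, the corresponding bound is the minimum of the density (Genovese and Wasserman, 2004). Here that single minimising point is replaced by a transport plan. For $u>2$, the problem is a version, with inequality constraints, of the multistochastic transport problem of Gladkov et al. (2019).

The bound determines the best threshold available to a plug-in procedure.

**Corollary 3.3 (Best plug-in threshold).** Let $k/m\to\omega\in(0,1)$. Suppose $Q$ has a density and $Q(A_t)>0$ for all $t$, and put
$$t^*=\sup\{t\in(0,1):tM_t(Q)\le\omega\alpha\}.$$
Apply (2.1) over a fixed finite set $\mathcal T\subset(0,1)$, rejecting nothing if no threshold qualifies.

1. If the estimator is conservative at each $t\in\mathcal T$, then the $k$-FWER tends to zero and $\Pr(\hat t\le t^*)\to1$.
2. If $t\in\mathcal T$ and $t<t^*$, then the grid estimator with a sufficiently large fixed $K$ gives $\Pr(\hat t\ge t)\to1$.

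### 3.2. Minimax rates

Fix $t,\delta\in(0,1)$. An upper confidence bound $\hat\pi^+$ is *honest* if $\Pr\{\hat\pi^+\ge\pi_0(t)\}\ge1-\delta$ in every model with $Q(A)>0$. Coverage is thus required without any smoothness.

We measure accuracy over the class $\mathcal Q_s$ of densities on $[0,1]^n$ with $s$-Hölder norm at most $\Lambda$ and $Q(A)\ge\kappa$. Here $s>0$ and $\kappa\in(0,1]$ are arbitrary, and $\Lambda$ is sufficiently large in terms of $n,u,s,t$. The minimax excess is
$$\mathcal E_m=\inf_{\hat\pi^+\text{ honest}}\ \sup_{q\in\mathcal Q_s}\mathbb E\big(\hat\pi^+-\bar\pi(t)\big)_+.$$

**Theorem 3.4 (Minimax excess).** Let $\rho_m=(\log m/m)^{s/(2s+n)}$. The following hold for all large $m$, with constants that do not depend on $m$.

1. For uniform nulls, $\ \mathcal E_m\asymp\rho_m+m^{-1/(r+2)}$.
2. For valid nulls, $\ \mathcal E_m\gtrsim\rho_m/\log m+m^{-1/(r+2)}$. If also $u=n$, then $\mathcal E_m\lesssim\rho_m+m^{-1/3}$.

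The first term is the cost of learning a good transport plan, and it involves all $n$ studies. The second is the cost of certifying a plan without assuming smoothness, and it dominates when $s>n/r$. For $n=4$ and $u=2$, no degree of smoothness gives a rate better than $m^{-1/5}$.

## 4. Examples

### 4.1. A Gaussian mixture

Let each feature have a random set $D$ of non-null studies, with every subset having positive probability. Given $D$, its one-sided $p$-values come from independent unit-variance normal statistics, with mean $\mu>0$ on $D$ and mean zero elsewhere. Put
$$\pi_*=\frac{\Pr(|D|=u-1)}{\mathbb E\binom{|D|}{u-1}}.$$

For a function $\pi(\cdot)$, the population versions of the plug-in threshold and of the true discoveries per feature are
$$t_\omega(\pi)=\sup\{t\in(0,1):t\pi(t)F(t/r)\le\omega\alpha\},\qquad R_\omega(\pi)=(Q-\nu)\{rY<t_\omega(\pi)\}.$$
Let $\pi_\theta$ denote the limit of (2.2).

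**Theorem 4.1 (Gain from a better estimator).** In this model, with $\bar\pi$ taken in either null setting, the following hold.

1. For all small $t$, the infimum defining $U(c)$ is attained at $b=c$.
2. As $t\to0$, both $\pi_{\rm mar}(t)$ and $\pi_\theta(t)$ tend to $1$, while both $\bar\pi(t)$ and $\pi_0(t)$ tend to $\pi_*$.
3. As $\omega\to0$,
$$\frac{R_\omega(\pi_\theta)}{R_\omega(1)}\to1,\qquad\frac{R_\omega(\pi_{\rm mar})}{R_\omega(1)}\to1,\qquad\frac{R_\omega(\bar\pi)}{R_\omega(1)}\to\frac1{\pi_*}.$$

In the simulations of Tran (2025), $D$ is uniform over the subsets of four studies with probability $\pi_1$, and is empty otherwise. Hence $\pi_*=2^{-r}$ for every $\pi_1>0$, which gives the factors $8$, $4$ and $2$.

These are small-threshold limits. They do not conflict with the gains that Tran observes for AdaFilter-AdaBon at $m=500$.

### 4.2. Two studies

Let $n=u=2$, and let $g$ be a continuous, strictly decreasing density on $[0,1]$ with $g(1)=0$. Consider the mixture
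$$q(x,y)=p_{00}+p_{10}g(x)+p_{01}g(y)+p_{11}g(x)g(y),\qquad p_{00},p_{11}>0,$$
whose first three terms form $\nu$. Let $w(x)=1$ for $x<c$ and $w(x)=c$ otherwise. Put $W(x)=\int_0^xw$, $\ell=W(1)$ and $\tilde g=g\circ W^{-1}$.

**Theorem 4.2 (Unavoidable bias).** For uniform nulls,
$$M(Q)-\nu(A)=\min_{0\le v\le\ell}\Big\{p_{00}v+p_{11}\int_v^\ell\tilde g(z)\,\tilde g(v+\ell-z)\,dz\Big\}>0.$$

With one study, the condition $g(1)=0$ makes the sharp bound equal to the true null proportion. With two studies, every conservative estimator retains a positive asymptotic bias.

## 5. Discussion

The estimator in AdaFilter-AdaBon can be close to optimal among marginal estimators while remaining far from the general bound. Closing that gap requires the joint law of the $p$-values, and honest bounds can do so only at a nonparametric rate.

Our lower bounds use the freedom of non-null $p$-values, so a parametric model for them could permit smaller estimates. Corollary 3.3 concerns the plug-in rule (2.1), and does not bound all $k$-FWER procedures. The grid estimator has $(2K)^n$ cells, and we make no claim about its practicality for large $n$.

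For valid nulls, Theorem 3.4 leaves a logarithmic gap when $u=n$ and $s\le n$. It gives no upper bound for valid nulls when $u<n$.

## Appendix A. Proofs for Section 2

### A.1. Proof of Lemma 2.1

It suffices to consider one null law. Reveal its $u-1$ unrestricted coordinates first, and then its $r$ valid coordinates one at a time. Stop as soon as $u-1$ revealed coordinates lie below $b$.

Stopping occurs exactly on $\{X<b\}$. At that point at most $r$ coordinates remain, all valid and independent of those revealed. With probability at least $(1-b)^r$, none of them lies below $b$. The last assertion follows from $1-(1-c)^r\le t$. ∎

### A.2. Proof of Theorem 2.2

*Part 2.* Lemma 2.1 gives $\nu(X<b)\le B(b)$. Since $\nu\le Q$,
$$\nu(A)\le\nu(X<b)+(F(c)-F(b))_+.$$
Hence $\nu(A)\le U(c)$. The empirical versions of $F$ and $S$ have uniform error $O_P(m^{-1/2})$, and $(1-b)^{-r}\le m^{1/4}$ on the permitted range of $b$. These ranges increase to $[0,1)$, so the estimator converges to $U(c)/F(c)$.

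*Part 1.* We construct a model $(Q',\nu')$ with the same $F$ and $S$, in which $\nu'(X<b)=U(b)$ for every $b$. A marginal estimator has the same limit in both models, so this proves the claim.

By (2.3), both $U$ and $F-U$ are continuous, nondecreasing and zero at $0$. Also $U\le B$ on $[0,1)$. Define
$$H(b)=\{1-(1-b)^r\}U(b),\qquad V(b)=\max_{a\le b}\{S(a)-F(a)+U(a)\}.$$
These functions have three properties.

- The inequality $U\le B$ says that $S-F+U\le H$. As $H$ is nondecreasing, $V\le H$. Evaluating at $1$ gives $V(1)=U(1)$.
- Since $F-U$ is nondecreasing, the increments of $V$ are at most those of $S$. So $V$ and $S-V$ are continuous and nondecreasing.
- By the definition of $V$, we have $S-V\le F-U$.

Let $\tau(y)=\max\{b\in[0,1]:V(b)\le H(y)\}$. This map is nondecreasing and satisfies $\tau(y)\ge y$. For $x\in[0,1]$ and independent uniform variables $Z_1,\dots,Z_r$, the vector
$$\big(\underbrace{x,\dots,x}_{u-1},\ \tau(x\vee Z_1),\dots,\tau(x\vee Z_r)\big)$$
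has a null law, because $\tau(x\vee Z_j)\ge Z_j$. Let $\nu'$ be the mixture of these laws over $dU(x)$.

For this vector, $X=x$ and $Y=\tau(x\vee\min_jZ_j)$. Under the mixture, $x\vee\min_jZ_j$ has the continuous distribution function $H$. Moreover, $\tau(y)<b$ if and only if $H(y)<V(b)$. Therefore $\nu'(X<b)=U(b)$ and $\nu'(Y<b)=V(b)$.

The measures $d(F-U)$ and $d(S-V)$ have equal mass. By the third property, their quantile coupling $(x,y)$ satisfies $x\le y$. Let $Q'-\nu'$ be the resulting measure on vectors with $u-1$ coordinates equal to $x$ and $r$ coordinates equal to $y$. Then $Q'$ has the required functions $F$ and $S$. ∎

## Appendix B. Proofs for Section 3

We identify measures with their densities and write $Q\varphi=\int\varphi\,dQ$. Put
$$d=\binom n{u-1},\qquad \beta_K=\Big(\frac{K}{\min(c,1-c)}\Big)^r.$$
Let $\bar q_K$ be the cellwise average of $q$. Call $\varphi$ *feasible* if it is nonnegative, constant on cells, and satisfies $G\varphi\ge G(A)$ for every null law $G$.

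### B.1. Technical lemmas

**Lemma B.1.** In either null setting,
$$M_K(Q)=\min\{Q\varphi:\varphi\text{ feasible}\},$$
and $M_K$ is continuous in the cell masses. If $Q$ has density $q$, then $M_K(q)=M(\bar q_K)$ and $M_K(q)\to M(q)$.

*Proof.* The interval masses of valid laws form the polytope given by $G([0,b))\le b$ at the grid points $b$. Indeed, spreading such masses uniformly within the intervals gives a valid law. By multilinearity, the cell masses of null measures form a finitely generated cone.

Linear programming duality now gives the formula. The minimum is attained at one of finitely many vertices, which proves continuity.

Spreading every factor within the intervals replaces a null measure by its cellwise average and preserves its mass on $A$. Hence $M_K(q)=M(\bar q_K)$.

Clearly $M_K\ge M$. For the reverse inequality in the limit, take maximisers $\nu_K$. The set of null laws is weakly compact, so any subsequence has a further subsequence along which the mixing measures converge. Along it, $\nu_K$ converges weakly to a null measure $\nu'$. The cell diameters tend to zero, so $\nu'\le Q$. Thus $\nu'(\partial A)=0$, and $\nu_K(A)\to\nu'(A)\le M(q)$. ∎

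**Lemma B.2.** Suppose that the nulls are uniform or that $u=n$. Every feasible $\varphi$ dominates a feasible $\varphi'$ with
$$\int\varphi'\le d,\qquad\varphi'\le\beta_K. \tag{B.1}$$
Consequently, $|M(q)-M(q')|\le d\|q-q'\|_\infty$ for densities $q$ and $q'$.

*Proof.* A *$J$-fibre* is obtained by fixing the $u-1$ coordinates in $J$. Feasibility means that, on every fibre, $\varphi-1_A$ has nonnegative mean under every permitted law of the other $r$ coordinates.

On each $J$-fibre, we construct a function $0\le\varphi_J\le\varphi$ that meets this condition and has fibre integral at most $1$. For uniform nulls, scale $\varphi$ down until its fibre integral equals $w_J$.

For valid nulls with $r=1$, let
$$\psi(y)=\min_{y'\ge y}(\varphi-1_A)(y')$$
along the fibre. This function is nondecreasing and at least $-1$. Moving a uniform $y$ to a minimiser $y'\ge y$ gives a valid law, so $\int\psi\ge0$. Choose $\lambda\ge0$ with $\int(\psi\wedge\lambda)=0$, and put
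$$\varphi_J=(1_A+\psi\wedge\lambda)_+\le\varphi.$$
As $\psi\wedge\lambda$ is nondecreasing, it has nonnegative mean under every valid law. Also $\int\varphi_J\le\int(1+\psi\wedge\lambda)=1$.

In both cases $\varphi_J$ is constant on cells, so its fibre integral bound gives $\varphi_J\le\beta_K$. The function $\varphi'=\max_J\varphi_J$ is feasible and satisfies (B.1). Lemma B.1 then gives the Lipschitz bound for every $M_K$, and hence for $M$. ∎

### B.2. Proofs of Theorems 3.1 and 3.2 and Corollary 3.3

*Proof of Theorem 3.1.* The data have the same law in all models that share $Q$. Applying conservativeness to a nearly maximal null measure proves part 1. Part 2 follows from Lemma B.1, the strong law of large numbers, and $\nu(A)\le M(Q)\le M_K(Q)$. ∎

*Proof of Theorem 3.2.* Let $\gamma$ satisfy the marginal constraints. Each $w_J$ is constant on cells, so the cellwise average of $\gamma$ is feasible. Hence
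$$M(Q)\le M_K(Q)\le\int\bar q_K\,d\gamma\longrightarrow\int q\,d\gamma.$$

Conversely, take minimisers $\varphi_K$ in Lemma B.1 that satisfy (B.1). The measures $\varphi_K\,dx$ have mass at most $d$ and obey the marginal constraints. A weak subsequential limit $\gamma$ also obeys them, and $\int q\,d\gamma=\lim M_K(Q)=M(Q)$. ∎

*Proof of Corollary 3.3.* By Theorem 3.1, with probability tending to one, no $t\in\mathcal T$ with $tM_t(Q)>\omega\alpha$ satisfies (2.1). This gives $\hat t\le t^*$.

At every other $t\in\mathcal T$, Lemma 2.1 gives $\nu(rY<t)\le tM_t(Q)\le\omega\alpha$. The number of false rejections is therefore at most $m\{\omega\alpha+o_P(1)\}$. This is below $k$ with probability tending to one.

Finally, $M_t$ is nondecreasing in $t$, so $t<t^*$ implies $tM_t(Q)<\omega\alpha$. Part 2 follows from Theorem 3.1(2). ∎

### B.3. Proof of Theorem 3.4: upper bounds

Assume that the nulls are uniform or that $u=n$. Put $s'=\min(s,1)$ and $K=\lceil m^{1/(2s'+r)}\rceil$, and split the sample in half.

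From the first half, construct a bounded estimator $\hat q$ satisfying
$$\sup_{q\in\mathcal Q_s}\mathbb E\|\hat q-q\|_\infty=O(\rho_m).$$
This is the classical uniform rate for density estimation (Stone, 1983). On the cube, it is achieved by projection onto piecewise polynomials.

Let $\hat\varphi$ minimise $\int\varphi\hat q$ over the feasible functions satisfying (B.1). Let $\bar\varphi$ be the average of $\hat\varphi$ over the $m'$ observations in the second half. Define
$$\hat\pi^+=\min\Big\{1,\frac{\bar\varphi+e_m}{(\hat Q(A)-(\delta m)^{-1/2})_+}\Big\},\qquad e_m=\Big(\frac{2\beta_K}{\delta m'}\Big)^{1/2},$$
where a zero denominator gives the value $1$.

*Honesty.* Consider any model and condition on the first half. Feasibility gives $z:=Q\hat\varphi\ge\nu(A)$, and the variance of $\bar\varphi$ is at most $\beta_Kz/m'$. By Chebyshev's inequality, $\bar\varphi\ge z-e_m\sqrt z$ with probability at least $1-\delta/2$.

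On this event, $\bar\varphi+e_m\ge\min(z,1)\ge\nu(A)$. The first inequality is immediate if $z\le1$ or $e_m\ge1$. Otherwise it holds because $z-e_m\sqrt z$ increases on $[1,\infty)$.

By Chebyshev's inequality again, the denominator exceeds $Q(A)$ with probability at most $\delta/4$. Thus $\hat\pi^+$ is honest.

*Excess.* For $q\in\mathcal Q_s$, Lemmas B.1 and B.2 give
$$Q\hat\varphi\le M_K(q)+2d\|\hat q-q\|_\infty\le M(q)+O(K^{-s'})+2d\|\hat q-q\|_\infty.$$
Since $Q\hat\varphi\le d\Lambda$, both $e_m$ and $\mathbb E|\bar\varphi-Q\hat\varphi|$ are $O((K^r/m)^{1/2})$. The denominator has mean absolute error $O(m^{-1/2})$, and it falls below $\kappa/2$ with probability $O(1/m)$.

The expected excess is therefore $O(\rho_m+m^{-s'/(2s'+r)})$. For $s\ge1$, this is the claimed bound. For $s<1$, the second term is $O(\rho_m)$ because $r<n$. ∎

### B.4. Proof of Theorem 3.4: lower bounds

Write points as $(x,y)\in[0,1]^{u-1}\times[0,1]^r$. Fix a smooth density $f(x)$ that is supported in $(0,c)^{u-1}$ and equals a positive constant on some cube $C_0$. All densities below vanish unless $x\in(0,c)^{u-1}$, so $Q(A)=1$.

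A valid law gives positive mass to $[c,1]$. Hence any null measure below such a $Q$ is a mixture of laws whose $r$ null factors are the $y$-coordinates. For continuous $q$ and uniform nulls, it follows that
$$\bar\pi=\int\min_yq(x,y)\,dx. \tag{B.2}$$

For valid nulls, the right side of (B.2) is a lower bound. A product of $r$ valid laws gives mass at least $\varepsilon^r$ to $(1-\varepsilon,1]^r$. Letting $\varepsilon\to0$ shows that, for every box $I$ and every null measure $\nu'\le Q$,
$$\nu'(x\in I)\le\min\Big\{Q(x\in I),\ \int_Iq(x,\mathbf 1)\,dx\Big\}, \tag{B.3}$$
where $\mathbf 1=(1,\dots,1)$.

In both settings, honesty implies $\Pr(\hat\pi^+\ge\bar\pi)\ge1-\delta$ under every such $Q$.

**Step 1: the term $m^{-1/(r+2)}$.** Let $p=(1+r/2)^{-1}$ and
$$h(y)=p\Big\{1+\sum_j(1-y_j)\Big\}.$$
The density $q=fh$ belongs to $\mathcal Q_s$. By (B.2) and (B.3), it has $\bar\pi=p$ in both settings.

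Let $q_\varepsilon=f\max\{h,p(1+\varepsilon)\}/Z$, where $Z$ normalises. The maximum changes $h$ by at most $p\varepsilon$, on a set of volume $\varepsilon^r/r!$. Hence
$$Z=1+O(\varepsilon^{r+1}),\qquad\chi^2(q_\varepsilon,q)=O(\varepsilon^{r+2}).$$
For small $\varepsilon$, the density $q_\varepsilon$ has $\bar\pi\ge p(1+\varepsilon/2)$.

Take $\varepsilon$ to be a sufficiently small multiple of $m^{-1/(r+2)}$. The two sample laws are then within total variation distance $(1-\delta)/2$. By honesty at $q_\varepsilon$, the excess at $q$ is at least $p\varepsilon/2$ with probability at least $(1-\delta)/2$.

**Step 2: an indistinguishability bound.** Let
$$N=\lceil C_1(m/\log m)^{1/(2s+n)}\rceil,\qquad a=N^{-s}\asymp\rho_m,$$
and let $L$ be the smallest even integer with $L\ge(n+1)\log_2N$. Choose the constant $C_1$ so large that $4ma^2N^{-n}\le L/(4e)$ for all large $m$.

Let $Q_0$ have density $f(x)$. Suppose that at most $N^n$ functions $\psi_b$ are supported on disjoint sets $E_b$ and satisfy
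$$|\psi_b|\le1,\qquad Q_0\psi_b=0,\qquad Q_0\psi_b^2\le N^{-n}.$$
Consider the densities
$$q_\xi=f\cdot\Big(1+a\sum_b\xi_b\psi_b\Big).$$
Draw the $\xi_b$ independently from one of two priors on $[-2,2]$ whose first $L$ moments agree. We claim that the two resulting laws of the sample are within total variation distance $1/N$.

The allocation of observations to the sets $E_b$ has the same law for all $\xi$. Given this allocation, the sets contribute independently.

Suppose $E_b$ receives $m_b$ observations, and put $\sigma_b^2=Q_0\psi_b^2/Q_0(E_b)$. Expand the likelihood $\prod_i(1+a\xi_b\psi_b(P_i))$ into orthogonal products. The terms of degree at most $L$ cancel between the priors. The squared $L^2$ distance between the two mixed likelihoods is thus at most
$$4\sum_{j>L}\binom{m_b}j(4a^2\sigma_b^2)^j.$$
Since $\mathbb E\binom{m_b}j\le(mQ_0(E_b))^j/j!$ and $j!\ge(j/e)^j$, its expectation is at most $4\sum_{j>L}4^{-j}$. Each set therefore contributes at most $2^{-L}$ in total variation. The claim follows from $N^n2^{-L}\le1/N$.

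Now suppose that, for some numbers $z$ and $\Delta$ and with probability tending to one, $\bar\pi\ge z$ under the first prior and $\bar\pi\le z-\Delta$ under the second. If all $q_\xi$ lie in $\mathcal Q_s$, then honesty and the claim give
$$\mathcal E_m\ge(1-\delta-o(1))\Delta. \tag{B.4}$$

In both constructions below, split $C_0$ into $N^{u-1}$ equal cubes $I$. Let $\chi_I$ be a rescaled copy of one fixed nonzero smooth bump, supported inside $I$, with $0\le\chi_I\le1$. The derivatives of $\psi_b$ of order $j$ will be $O(N^j)$. Since $a=N^{-s}$, all $q_\xi$ will lie in $\mathcal Q_s$.

**Step 3: uniform nulls.** Split $[0,1]^r$ into $N^r$ equal cubes $I'$. For $b=(I,I')$, put
$$\psi_b(x,y)=\chi_I(x)\,\zeta_{I'}(y).$$
Here $\zeta_{I'}$ is a rescaled smooth bump supported inside $I'$, with integral $0$, minimum $-1$ and maximum at most $1$. For $\xi\ge0$, (B.2) becomes
$$\bar\pi=1-c_1a\,N^{-(u-1)}\sum_I\max_{I'}\xi_{(I,I')}, \tag{B.5}$$
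where $c_1>0$ does not depend on $N$.

Put $\eta=\{12(n+1)\}^{-2}$. Let $l_0,\dots,l_L$ be the Lagrange polynomials for the nodes $z_j=\{1+\cos(j\pi/L)\}/2$. The signed measure
$$\delta_{1+\eta}-\sum_jl_j(1+\eta)\,\delta_{z_j}$$
annihilates all polynomials of degree at most $L$. The sign of $l_j(1+\eta)$ is $(-1)^j$. Interpolating the Chebyshev polynomial $T_L(2z-1)$ therefore gives, for large $N$,
$$\sum_j|l_j(1+\eta)|=T_L(1+2\eta)\le e^{2L\sqrt\eta}\le N^{1/2}.$$

Normalise the negative and positive parts of the signed measure to obtain the first and second priors. Their first $L$ moments agree.

The first prior is supported in $[0,1]$, so under it $\bar\pi\ge1-c_1a$. The second has an atom of mass at least $N^{-1/2}$ at $1+\eta$. Under it, all the maxima in (B.5) equal $1+\eta$, except with probability at most $N^{u-1}e^{-\sqrt N}$. Thus (B.4) applies with $\Delta=c_1\eta a\asymp\rho_m$.

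**Step 4: valid nulls.** Let $\zeta:[0,\infty)^r\to[0,1]$ be smooth, equal to $1$ near the origin, and supported in $[0,1)^r$. Put
$$\psi_I(x,y)=\chi_I(x)\{\bar\zeta-\zeta(N(\mathbf 1-y))\},\qquad\bar\zeta=\int\zeta(N(\mathbf 1-y))\,dy\le N^{-r}.$$
These functions meet the conditions of Step 2, with $E_I=I\times[0,1]^r$. For $|\xi_I|\le1$, the lower bound from (B.2) and the upper bound (B.3) give
$$\bar\pi=1-c_1a\,N^{-(u-1)}\sum_I(\xi_I)_++O(aN^{-r}).$$

There are two laws on $[-1,1]$ whose first $L$ moments agree and whose values of $\mathbb E|\xi|$ differ by at least $c_2/L$, for an absolute constant $c_2>0$. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem on polynomial approximation of $|x|$. Their values of $\mathbb E\xi_+$ differ by at least $c_2/(2L)$. Use the law with the smaller value as the first prior.

The average of the $(\xi_I)_+$ has fluctuations $O_P(N^{-1/2})=o_P(1/L)$. Hence (B.4) applies with $\Delta\asymp a/L\asymp\rho_m/\log m$. Together with Steps 1 and 3, this proves both lower bounds. ∎

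## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

Let $G(b)=\Phi(\Phi^{-1}(b)+\mu)$ be the distribution function of a non-null $p$-value. As $b\to0$, Mills' ratio gives $G(b)/b\to\infty$ and $bG'(b)/G(b)\to1$. In particular, $G$ is regularly varying at $0$ with index $1$.

Summing over the sets of studies that fall below $b$ yields
$$F(b)\sim G(b)^{u-1}\,\mathbb E\binom{|D|}{u-1},\qquad S(b)\sim G(b)^u\,\mathbb E\binom{|D|}u,$$
$$\nu(X<b)\sim G(b)^{u-1}\Pr(|D|=u-1).$$
The same expansion for the densities of the order statistics gives $F'(b)\sim(u-1)F(b)/b$ and $S'(b)\sim uS(b)/b$.

*Part 1.* For small $b$, we have $B'\ge F'-S'>0$. Also $(F-B)'\ge S'-O(F)>0$, because $S(b)/(bF(b))\to\infty$. So $B$ and $F-B$ both increase on some interval $[0,b_0]$.

For $c<b_0$, it follows that $b=c$ minimises the expression defining $U(c)$ over this interval. For $b>b_0$, Lemma 2.1 gives $B(b)\ge\nu(X<b_0)>0$, which exceeds $B(c)$ when $c$ is small.

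*Part 2.* Since $S/F\to0$, part 1 gives $\pi_{\rm mar}\to1$, and (2.2) gives $\pi_\theta\to1$. The expansions above give $\pi_0\to\pi_*$.

To bound $\bar\pi$, we use a weighted upper-tail count in the manner of Storey et al. (2004):
$$\varphi_\lambda(x)=\sum_{|J|=u-1}w_J(x_J)\prod_{j\notin J}\frac{1\{x_j>\lambda\}}{1-\lambda}.$$
The set $A$ is decreasing. Hence a null law $G_0$ with valid factors outside $J$ satisfies
$$G_0(A)\le\int w_J(x_J)\,dG_0\le G_0\varphi_\lambda.$$
It follows that $M(Q)\le Q\varphi_\lambda$ in both null settings.

Now let $\lambda\to1$, and note that $\{1-G(\lambda)\}/(1-\lambda)\to0$. Given $D$, the mean of the $J$th term tends to $\Pr(A\mid D)$ if $D\subseteq J$, and to zero otherwise.

A pattern with $|D|=u-1$ is thus counted once, and larger patterns are not counted. Smaller patterns have $\Pr(A\mid D)=O(cG(c)^{u-2})=o(F(c))$. Therefore
$$\nu(A)\le M(Q)\le\nu(A)+o(F(c)),$$
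and $\bar\pi\to\pi_*$.

*Part 3.* Each function $\pi$ under consideration satisfies $\pi\ge\pi_0$, so $t_\omega(\pi)\to0$ as $\omega\to0$. The function $tF(t/r)$ is continuous, increasing and regularly varying with index $u$. Thus $\pi(t)\to p>0$ implies
$$t_\omega(\pi)/t_\omega(1)\to p^{-1/u}.$$
Finally, $(Q-\nu)(Y<b)\sim S(b)$ is also regularly varying with index $u$. Hence $R_\omega(\pi)/R_\omega(1)\to1/p$. ∎

### C.2. Proof of Theorem 4.2

*Upper bound.* Use the coordinate $z=W(x)$, in which both marginal constraints are given by Lebesgue measure on $[0,\ell]$. Fix $v$, and write $z^*=v+\ell-z$.

Let $\gamma$ place mass $dz$ at each of $(z,\ell)$ and $(\ell,z)$ for $z<v$, and at $(z,z^*)$ for $z\ge v$. Partial order-reversing couplings of this kind appear in Rüschendorf (1982). Since $g(1)=0$, the cost of $\gamma$ is $\nu(A)$ plus the expression in braces. Theorem 3.2 gives the upper bound.

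*Lower bound.* Put
$$\Delta(v)=-p_{11}\int_v^\ell\tilde g(v+\ell-z)\,d\tilde g(z).$$
This function is continuous and nonnegative, and it vanishes at $\ell$. Take $v=0$ if $\Delta(0)\le p_{00}$. Otherwise choose $v$ with $\Delta(v)=p_{00}$. Define
$$\psi(z)=\frac{\Delta(v)}2+p_{11}\int_v^{z\vee v}\tilde g(a^*)\,d\tilde g(a).$$
Then $|\psi|\le p_{00}/2$. On $[v,\ell]$, we have
$$\psi(z)+\psi(z^*)=p_{11}\tilde g(z)\tilde g(z^*),$$
because both sides vanish at $z=v$ and have the same differential. For $z,z'\in[v,\ell]$, monotonicity of $\tilde g$ then gives
$$p_{11}\tilde g(z)\tilde g(z')-\psi(z)-\psi(z')=p_{11}\int_{(z')^*}^z\{\tilde g(z')-\tilde g(a^*)\}\,d\tilde g(a)\ge0.$$
The inequality extends to $[0,\ell]^2$, since $\psi$ is constant and $\tilde g$ is decreasing on $[0,v]$.

Consequently,
$$\Big\{\frac{p_{00}}2+p_{10}g(x)+\psi(W(x))\Big\}+\Big\{\frac{p_{00}}2+p_{01}g(y)+\psi(W(y))\Big\}\le q(x,y).$$
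Each term in braces is a nonnegative function of one coordinate, so the left side is the density of a null measure. Its mass on $A$ exceeds $\nu(A)$ by
$$2\int_0^\ell\psi=p_{00}v+p_{11}\int_v^\ell\tilde g(z)\tilde g(z^*)\,dz.$$
This matches the upper bound. The expression is continuous and positive for every $v\in[0,\ell]$, so its minimum is positive. ∎
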